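# On Instance-Optimal Bounds for Learning Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a single trajectory must be to estimate the transition matrix of an irreducible Markov chain in the infinity norm. The $k$-cover time is known to suffice [1], and Liu and Cheng [2] showed that it is necessary near the uniform chain. We determine the sample complexity near *every* irreducible chain, up to universal constant factors. It equals a budgeted cover time, in which each state requests only as many visits as its own row needs and the failure probability is shared optimally among the states.

Our first result is that the empirical transition matrix is instance-optimal: no learner improves on this cover time throughout an $\mathcal O(\epsilon)$-neighborhood of any chain. Our second result is that the same type of cover time remains necessary when the dynamics are known and only binary labels have to be learned. We also evaluate the complexity in closed form for all reversible chains.

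**Keywords:** Markov chains, instance-optimal learning, lower bound, cover time

## 1 Introduction

Let $M$ be an irreducible transition matrix on $n$ states. A learner observes one trajectory and must output $\hat M$ with $\|\hat M-M\|_\infty<\epsilon$, with probability at least $1-\delta$. Wolfer and Kontorovich [3] found the minimax trajectory length up to logarithmic factors, in terms of the smallest stationary probability and the pseudo-spectral gap. Other losses are treated in [5, 6].

Chan, Ding and Li [1] introduced the $k$-cover time $t_{\rm cov}^{(k)}$, the expected time to visit every state $k$ times. They showed that $\mathcal O(t_{\rm cov}^{(K)})$ steps suffice, up to logarithmic factors in $1/\delta$, where

$$K\triangleq\frac{n+\log(1/\delta)}{\epsilon^2}.$$

Liu and Cheng [2, Theorem 3] gave the lower bound $\Omega(t_{\rm cov}^{(K)})$. Their hard instances have all entries equal to $(1\pm100\epsilon)/n$, so the bound concerns a neighborhood of the uniform chain.

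That bound cannot hold near every chain. We always have $t_{\rm cov}^{(K)}\ge n^2/\epsilon^2$, whereas sparse chains can be easier to learn. Indeed, Wolfer [4] gave upper bounds that adapt to the sparsity of the rows. To our knowledge, no bound has been shown to be tight near every chain.

Our first contribution is such a bound. We define a quantity $T(M,\epsilon,\delta)$ and prove that it is the local minimax sample complexity at every irreducible $M$. No mixing or reversibility is assumed, no logarithm is lost, and the upper and lower bounds hold at the same $\epsilon$ and $\delta$.

The obstacle is that perturbing all rows of a general chain, as in [2], can change its cover time exponentially. We instead add rare restarts to the chain. A comparison between cover times and personalized PageRank vectors shows that the restarts can be tuned to preserve the difficulty of the problem. It then suffices to perturb one row at a time.

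Our second contribution is a matching lower bound on a class in which the dynamics are not altered at all. It extends the paired construction of [2] from the uniform chain to an arbitrary chain.

### 1.1 Organization

Section 2 defines the complexity measure, proves the upper bound and collects tools. Section 3 states the main results. The two lower bounds are proved in Sections 4 and 5. Section 6 evaluates the complexity measure, and Section 7 concludes.

### 1.2 Notations

We write $M_i$ for row $i$ of $M$, $\pi$ for its stationary distribution, and $\|M\|_\infty=\max_i\|M_i\|_1$. The point mass at $j$ is $e_j$, and $\mathbb 1_y$ is the indicator function of state $y$. Inequalities between vectors are entrywise. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp,\mathcal O,\Omega,\Theta$ hide universal constants.

The law of the trajectory started at $x$ is $\Pr_x$. Let

$$N_i(t)=\#\{0\le s<t:X_s=i\},\qquad \tau_y=\min\{t\ge0:X_t=y\},\qquad t_{\rm hit}=\max_{x,y}\mathbb E_x\tau_y .$$

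For a vector $\mathbf k$ of demands, let

$$t_{\rm cov}^{(\mathbf k)}=\max_x\mathbb E_x\min\{t:N(t)\ge\mathbf k\}.$$

A scalar demand applies to every state, and $t_{\rm cov}=t_{\rm cov}^{(1)}$.

**Definition 1 (Sample complexity).** For a class $\mathcal C$ of chains, $m^*(\mathcal C,\epsilon,\delta)$ is the least $m$ for which some randomized algorithm has the following property. For every $M\in\mathcal C$ and every initial state, given $X_0,\dots,X_m$, it outputs $\hat M$ with $\|\hat M-M\|_\infty<\epsilon$ with probability at least $1-\delta$. The algorithm may depend on $\mathcal C$.

**Remark 1.** All results assume $n\ge2$ and $0<\epsilon,\delta\le10^{-3}$. The definitions are also used with $2\epsilon$ in place of $\epsilon$.

## 2 Preliminaries

### 2.1 Learning Discrete Distributions

#### 2.1.1 Upper Bound for a Given Distribution

The half-norm $(\sum_j\sqrt{p_j})^2$ governs the learning of a distribution $p$; see [7]. Following Valiant and Valiant [8], we first discard one entry and a small amount of mass.

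**Definition 2 (Row complexity).** Let $Z(p,\epsilon)$ be the minimum of $\sum_{j\ne j^*}\sqrt{u_j}$ over indices $j^*$ and vectors $u\ge0$ satisfying

$$\sum_{j\ne j^*}(p_j-u_j)_+\le\epsilon/16 .$$

With $v(p)=1-\max_jp_j$, set

$$k(p,\epsilon,w)=\frac{Z(p,\epsilon)^2}{\epsilon^2}+\frac{v(p)+\epsilon}{\epsilon^2}\log\frac1w .$$

Exchanging two coordinates shows that $j^*$ can be taken to index a largest entry of $p$. We always use such a minimizer, with $u\le p$ and $u_{j^*}=0$. Note that $k$ is nonincreasing in $\epsilon$ and that $k(p,\epsilon,w)\ge\epsilon^{-1}\log(1/w)$.

**Lemma 1 (Learning one row).** *Let $\hat p_s$ be the empirical distribution of the first $s$ terms of an i.i.d. sequence from $p$, and let $0<w\le10^{-3}$. With probability at least $1-w/2$, we have $\|\hat p_s-p\|_1<\epsilon$ for all $s\ge512\,k(p,2\epsilon,w)$.*

**Proof of Lemma 1:** Take a minimizer $(j^*,u)$ for $Z=Z(p,2\epsilon)$, and write $v=v(p)$. Let $\xi_j=s(\hat p_s(j)-p_j)$ and $Y_\pm(s)=\sum_{j\ne j^*}(\xi_j)_\pm$. Since $\sum_j\xi_j=0$,

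$$s\|\hat p_s-p\|_1=2\max\{Y_+(s),Y_-(s)\}.$$

Subadditivity of $y\mapsto\min(y,\sqrt y)$ gives

$$\mathbb E(\xi_j)_\pm\le\min(sp_j,\sqrt{sp_j})\le\sqrt{su_j}+s(p_j-u_j).$$

For $0\le\theta\le1$ we have $e^{\theta\xi_+}\le\theta\xi_++e^{\theta\xi}-\theta\xi$ and $\mathbb Ee^{\pm\theta\xi_j}\le e^{\theta^2sp_j}$. Hence

$$\mathbb Ee^{\theta(\xi_j)_\pm}\le\exp\big(\theta\,\mathbb E(\xi_j)_\pm+\theta^2sp_j\big).$$

Multinomial counts are negatively associated [9], so $\mathbb Ee^{\theta Y_\pm}$ is at most the product of these bounds. At $s_0=\lceil512k(p,2\epsilon,w)\rceil\ge64Z^2/\epsilon^2$, this yields

$$\mathbb Ee^{\theta Y_\pm(s_0)}\le\exp(\theta s_0\epsilon/4+\theta^2s_0v).$$

The sequence $\hat p_s$ is a reverse martingale, and $Y_\pm(s)/s$ is a fixed convex function of it. Doob's maximal inequality with $\theta=\epsilon/(8(v+\epsilon))$ gives

$$\Pr\big(\exists s\ge s_0:Y_\pm(s)\ge s\epsilon/2\big)\le\exp\Big(-\frac{s_0\epsilon^2}{64(v+\epsilon)}\Big)\le\frac w4 .$$

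Summing over the two signs finishes the proof. ■

#### 2.1.2 Distinguishing Two Distributions

We use $\mathrm{KL}\le\chi^2$, Pinsker's inequality $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$, and three standard facts. They follow from data processing, the chain rule and the Hellinger bound on testing, respectively; see [10, Chapter 2].

**Fact 1.** If $P(E)\ge1-\delta$ and $P'(E)=w\le\delta$, then
$$\mathrm{KL}(P\|P')\ge(1-\delta)\log(1/w)-\log2\ge\tfrac12\log(1/w).$$

**Fact 2.** Suppose two chains $P,P'$ have the same initial distribution and differ only in row $i$. The divergence between their laws of $X_0,\dots,X_m$ is $\mathbb E_P[N_i(m)]\,\mathrm{KL}(P_i\|P_i')$.

**Fact 3.** Let $\zeta$ be a uniform sign. Any guess of $\zeta$ from $N$ conditionally independent signs of mean $\zeta z$ errs with probability at least $\frac14(1-z^2)^N$.

### 2.2 Learning Markov Chains: Upper Bounds

A *budget* is a positive vector $w$ with $\sum_iw_i\le\delta$.

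**Definition 3 (Budgeted cover time).** $T(M,\epsilon,\delta)$ is the least integer $t$ for which some budget $w$ satisfies

$$\Pr\nolimits_x\big(N_i(t)\ge k(M_i,\epsilon,w_i)\text{ for all }i\big)\ge1-\delta\qquad\text{for every }x.$$

Cutting the trajectory into blocks of length $t$ gives the following fact.

**Fact 4.** Suppose $\Pr_x(N(t)\ge\mathbf k)\ge1-\beta$ for every $x$. Then $t_{\rm cov}^{(\mathbf k)}\le t/(1-\beta)$. Moreover, $\Pr_x(N(Lrt)\ge L\mathbf k)\ge1-L\beta^r$ for all positive integers $L,r$.

The *empirical estimator* estimates $M_i$ by the empirical distribution of the observed successors of $i$, and arbitrarily if there are none. Its analysis follows the row-wise scheme of [1, 3].

**Theorem 1 (Upper bound).** *For every irreducible $M$, every initial state and every $m\ge1536\,T(M,2\epsilon,\delta)$, the empirical estimator has error less than $\epsilon$ with probability at least $1-\delta$.*

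**Proof of Theorem 1:** Let $w$ attain $T(M,2\epsilon,\delta)$. By Fact 4, every state $i$ is visited at least $512k(M_i,2\epsilon,w_i)$ times, except with probability $512\delta^3\le\delta/2$. Along the infinite trajectory, the successors of $i$ form an i.i.d. sequence from $M_i$ [11]. Lemma 1 holds for all these sequences except with probability $\sum_iw_i/2\le\delta/2$. ■

### 2.3 Counting Visits

We control visit counts through the Poisson equation, as in Glynn and Ormoneit [12].

**Lemma 2 (Drift bound).** *Let $P$ be a transition matrix, $y$ a state and $r>0$. If $h:[n]\to[0,H]$ satisfies $Ph-h\ge r-\mathbb 1_y$, then for all $x$ and $t$,*

$$\Pr\nolimits_x\big(N_y(t)\le rt/4\big)\le2e^{-rt/(4H)}.$$

**Proof of Lemma 2:** The function $V=1-h/(2H)$ takes values in $[1/2,1]$, and

$$PV\le V+\frac{\mathbb 1_y-r}{2H}\le V\exp\Big(\frac{\mathbb 1_y-r/2}{H}\Big).$$

So $V(X_t)\exp((rt/2-N_y(t))/H)$ is a supermartingale. Apply Markov's inequality. ■

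**Fact 5.** Let $P$ have stationary distribution $\mu$, and suppose every row of $P$ is at least $\kappa\nu$ for a distribution $\nu$ and some $\kappa>0$. For every $f:[n]\to[0,B]$ there is $g:[n]\to[0,B/\kappa]$ with $Pg-g=\mu\cdot f-f$.

To see this, take $g=\sum_{t\ge0}(P-\kappa\mathbf 1\nu)^tf$. Then $Pg-g=\kappa\,\nu\cdot g-f$, and averaging under $\mu$ identifies the constant.

## 3 Main Results

### 3.1 Lower Bound Near Every Markov Chain

A single chain can be hard-coded into a learner, so a lower bound at $M$ has to involve a neighborhood of $M$.

**Theorem 2 (Local minimax sample complexity).** *There are universal constants $c>0$ and $A\in\mathbb N$ such that the following holds. For any irreducible $M$, let*

$$\mathcal N(M)=\big\{M'\text{ irreducible}:\ \|M'-M\|_\infty\le100\epsilon,\ \ T(M',2\epsilon,\delta)\le A\,T(M,\epsilon,\delta)\big\}.$$

*Then $M\in\mathcal N(M)$ and*

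$$c\,T(M,\epsilon,\delta)\le m^*(\mathcal N(M),\epsilon,\delta)\le1536A\,T(M,\epsilon,\delta).$$

*The upper bound is attained by the empirical estimator.*

In particular, every learner that works on the ball of radius $100\epsilon$ around $M$ needs $\Omega(T(M,\epsilon,\delta))$ steps, even if it knows $M$. The second condition in $\mathcal N(M)$ strengthens this conclusion, since it excludes hard instances with a much larger budgeted cover time.

### 3.2 Lower Bound with Known Dynamics

The hard instances in Theorem 2 may differ from $M$ in support and stationary distribution. The next class preserves the dynamics exactly, and its definition does not mention $T$.

Let $\mathcal S(M)$ consist of the chains on $[n]\times\{-1,1\}$ of the form

$$M^z\big((i,\sigma),(j,\sigma')\big)=M_{ij}\,\frac{1+\sigma'z_{ij}}2,\qquad z_{ij}\in[-\tfrac12,\tfrac12].$$

For every $z$, the first coordinate moves according to $M$. Define $T^\circ$ as in Definition 3, with $k$ replaced by

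$$k^\circ(p,\epsilon,w)=\frac{Z(p,\epsilon)^2+\log(1/w)}{\epsilon^2}.$$

By Fact 4, $T^\circ\asymp T$ whenever no entry of $M$ exceeds $3/4$.

**Theorem 3 (Known dynamics).** *For every irreducible $M$,*

$$\tfrac1{1536}\,m^*(\mathcal S(M),\epsilon,\delta)\le T^\circ(M,\epsilon,\delta)\le72\,m^*(\mathcal S(M),\epsilon/512,\delta).$$

### 3.3 Evaluating the Sample Complexity

From now on fix $M$ and write $T=T(M,\epsilon,\delta)$. We abbreviate

$$Z_i=Z(M_i,\epsilon),\quad v_i=v(M_i),\quad a_i=\frac{Z_i^2}{\epsilon^2},\quad b_i=\frac{v_i+\epsilon}{\epsilon^2},\quad k_i(w)=a_i+b_i\log\frac1w .$$

Let $\bar T$ be the infimum of $t_{\rm cov}^{(k_1(w_1),\dots,k_n(w_n))}$ over all budgets $w$.

**Theorem 4.** *For every irreducible $M$,*

$$\bar T/2\le T\lesssim\bar T+t_{\rm hit}\log(1/\delta).\tag{1}$$

*If $M$ is reversible and its states are ordered so that $b_1/\pi_1\ge\dots\ge b_n/\pi_n$, then*

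$$T\asymp t_{\rm cov}+t_{\rm hit}\log\frac1\delta+\max_i\frac{a_i+b_i\log(i/\delta)}{\pi_i}.\tag{2}$$

**Corollary 1.**

*(a) Every irreducible chain satisfies $T\lesssim t_{\rm cov}^{(K)}+t_{\rm hit}\log(1/\delta)$.*

*(b) If $Z_i^2\ge\beta n$ for all $i$, then $T\gtrsim\beta\,t_{\rm cov}^{(K)}$.*

*(c) For simple random walk on a connected simple graph with edge set $E$ and degrees $2\le d_1\le\dots\le d_n$,*

$$T\asymp t_{\rm cov}+t_{\rm hit}\log\frac1\delta+\frac{|E|}{\epsilon^2}\Big(1+\max_i\frac{\log(i/\delta)}{d_i}\Big).$$

Theorem 2 and part (b), applied to the uniform chain, recover the lower bound of [2]. On bounded-degree expanders, part (c) gives $\Theta(n\log(n/\delta)/\epsilon^2)$, while $t_{\rm cov}^{(K)}\ge n^2/\epsilon^2$.

## 4 Lower Bound Near Every Markov Chain

This section proves Theorem 2. The membership $M\in\mathcal N(M)$ follows from monotonicity in $\epsilon$, and the upper bound follows from Theorem 1.

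For a positive vector $\mu$, define

$$F(\mu)=\min_{w\text{ a budget}}\ \max_i\frac{k_i(w_i)}{\mu_i}.$$

This is the time needed to meet all demands if state $i$ were visited at the exact rate $\mu_i$. The minimum is attained, since $F(\mu)$ is the root $t$ of $\sum_i\exp((a_i-t\mu_i)/b_i)=\delta$. The function $F$ is nonincreasing and homogeneous of degree $-1$, hence continuous.

Starting the chain from $\pi$ in Definition 3 gives $T\pi_i\ge(1-\delta)k_i(w_i)$. Therefore

$$F(\pi)\le2T.\tag{3}$$

In general $F(\pi)$ can be far smaller than $T$. We shall construct a chain $Q$ near $M$ whose stationary distribution $\mu$ has $F(\mu)\asymp T$. We then show that learning the one-row perturbations of $Q$ takes $\Omega(F(\mu))$ steps.

### 4.1 Adding Restarts

Set $\lambda=\epsilon/32$ and

$$R=\lambda\sum_{t\ge0}(1-\lambda)^tM^t .$$

The row $R_x$ is the personalized PageRank vector of $x$; see [13] for its relation to mixing and hitting times. The matrix $R$ is stochastic with positive entries, $\pi R=\pi$, and

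$$R-I=\frac{1-\lambda}{\lambda}(M-I)R.\tag{4}$$

**Lemma 3 (Cover time versus PageRank).** *Let $F^*=\max_xF(R_x)$. Then $T\le1537F^*$.*

**Proof of Lemma 3:** For each $x$, choose a budget $w^x$ with $F^*R_{xy}\ge k_y(w^x_y)$ for all $y$. In particular $R_{xy}\ge\log(1/\delta)/(\epsilon F^*)$. So every row of $R$ is at least $\kappa$ times the uniform distribution, where

$$\kappa=\frac{n\log(1/\delta)}{\epsilon F^*}.$$

The average $w=\sum_x\pi_xw^x$ is again a budget. Fix $y$ and put $k_y=k_y(w_y)$. By Markov's inequality, the set $B=\{x:w_y^x\le2w_y\}$ has $\pi(B)\ge1/2$. For $x\in B$ we have $F^*R_{xy}\ge k_y(2w_y)\ge k_y/2$. Thus the function $f=\frac{k_y}{2F^*}\mathbb 1_B$ satisfies

$$f\le R\mathbb 1_y,\qquad \pi\cdot f\ge r\triangleq\frac{k_y}{4F^*}.$$

Fact 5, applied to $R$, gives $g$ with $0\le g\le k_y/(2F^*\kappa)$ and $(R-I)g=\pi\cdot f-f$. Define

$$h=\frac{1-\lambda}{\lambda}R(\mathbb 1_y+g).$$

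By (4),

$$Mh-h=R\mathbb 1_y-\mathbb 1_y+\pi\cdot f-f\ge r-\mathbb 1_y .$$

With $\ell_y=\min\{\log(1/w_y),\,n\log(1/\delta)\}$, we also have

$$0\le h\le\frac{32}{\epsilon}+\frac{16k_y}{n\log(1/\delta)}\le\frac{48k_y}{\ell_y}.$$

Take $t=\lceil1536F^*\rceil$, so that $rt/4\ge96k_y$. Lemma 2 gives $\Pr_x(N_y(t)<k_y)\le2e^{-2\ell_y}$ for every $x$. The sum of these bounds over $y$ is at most $2\delta^2+2n\delta^{2n}\le\delta$. Hence $T\le t$, and $t\le1537F^*$ because $F^*\ge1$. ■

Choose a state $o$ with $F(R_o)=F^*$, and consider $F((1-\alpha)R_o+\alpha\pi)$ for $\alpha\in[0,1/2]$. At $\alpha=0$ it is at least $T/1537$ by Lemma 3. At $\alpha=1/2$ it is at most $2F(\pi)\le4T$ by (3). By continuity we can fix $\alpha\in[0,1/2]$ such that $\nu=(1-\alpha)e_o+\alpha\pi$ and $\mu=\nu R$ satisfy

$$T/1537\le F(\mu)\le4T.\tag{5}$$

Define

$$Q=\lambda I+(1-\lambda)\big[(1-\lambda)M+\lambda\mathbf 1\nu\big].$$

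Its stationary distribution is $\mu$, because $\mu=(1-\lambda)\mu M+\lambda\nu$. For every $i$,

$$(1-\lambda)^2M_i\le Q_i\le M_i+\lambda(e_i+\nu),\qquad Q_{ii}\ge\lambda,\qquad Q_{io}\ge\lambda/4.\tag{6}$$

### 4.2 Perturbing One Row

Call $Q'$ an *admissible perturbation at $i$* if it agrees with $Q$ outside row $i$ and $Q_i'=(1-\gamma)Q_i+\gamma\rho$, where $\rho$ is a distribution and

$$0\le\gamma\le48\epsilon,\qquad\sum_j\sqrt{\epsilon\rho_j}\le3(Z_i+\sqrt\epsilon).\tag{7}$$

In particular, $Q$ itself is admissible.

**Lemma 4 (Stability).** *Every admissible perturbation $Q'$ at $i$ belongs to $\mathcal N(M)$. When $Q'$ is started from $\mu$, it satisfies $\mathbb E N_i(m)\lesssim m\mu_i$ for every $m$.*

**Proof of Lemma 4:** We have $Q'\ge M/2$, so $Q'$ is irreducible. Also $\|Q'-M\|_\infty\le2\gamma+4\lambda\le100\epsilon$. Every row of $Q$ and of $Q'$ is at least $\kappa\nu$, where now $\kappa=\lambda/2$.

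*Stationary distribution.* Let $\mu'$ be stationary for $Q'$. The hitting times $h_j=\mathbb E_j\tau_i$ are the same for $Q$ and $Q'$. For $j\ne i$,

$$h_j=1+Q_j\cdot h\le1+\kappa\,\nu\cdot h+(1-\kappa)\max_lh_l .$$

Hence $\kappa\max_lh_l\le1+Q_i\cdot h=1/\mu_i$, by the return time formula. Since $1/\mu_i'=1+Q'_i\cdot h$, we get

$$\frac{1-\gamma}{\mu_i}\le\frac1{\mu_i'}\le\frac{1+\gamma/\kappa}{\mu_i}.$$

As $\gamma/\kappa\le3072$, this shows $\mu'_i\asymp\mu_i$.

For $y\ne i$, let $G(j,y)$ be the expected number of visits to $y$ before $\tau_i$, starting from $j$. It is also the same for both chains. The excursion formula for stationary distributions gives

$$\frac{\mu'_y}{\mu'_i}=\sum_jQ'_{ij}G(j,y)\ge(1-\gamma)\frac{\mu_y}{\mu_i}.$$

Thus $\mu\lesssim\mu'$ entrywise. Under $Q'$ it follows that $\mathbb E_\mu N_i(m)\lesssim\mathbb E_{\mu'}N_i(m)=m\mu_i'\lesssim m\mu_i$.

*Row complexities.* Let $(j^*,u)$ be a minimizer for $Z_y$. By (6) and the identity $\epsilon/16+2\lambda=2\epsilon/16$, this pair is feasible for $Z(Q'_y,2\epsilon)$ when $y\ne i$. When $y=i$, the pair $(j^*,u+\gamma\rho)$ is feasible. By (7), in both cases $Z(Q'_y,2\epsilon)\lesssim Z_y+\sqrt\epsilon$. Moreover $v(Q'_y)\le v_y+2\lambda+\gamma$. Therefore

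$$k(Q'_y,2\epsilon,w)\lesssim k_y(w)\qquad\text{for all }y\text{ and all }w\le\delta.\tag{8}$$

*Cover time.* Fact 5 with $f=\mathbb 1_y$, followed by Lemma 2, shows that under $Q'$

$$\Pr\nolimits_x\big(N_y(t)\le t\mu'_y/4\big)\le2e^{-\kappa t\mu'_y/4}.$$

Let $w$ attain $F(\mu)$, and take $t=\lceil CF(\mu)\rceil$. Then $t\mu_y'\gtrsim Ck_y(w_y)$. For a large universal $C$, inequality (8) and the bound $k_y(w_y)\ge\epsilon^{-1}\log(1/w_y)$ give

$$t\mu'_y/4\ge k(Q'_y,2\epsilon,w_y),\qquad \kappa t\mu'_y/4\ge2\log(1/w_y).$$

The total failure probability is at most $2\sum_yw_y^2\le\delta$. So $T(Q',2\epsilon,\delta)\le t\lesssim T$ by (5). This fixes the constant $A$. ■

For the rest of Section 4, fix a learner that succeeds on $\mathcal N(M)$ with $m$ steps. All chains are started from $\mu$.

### 4.3 The Confidence Term

The learner's own error probabilities will supply a budget. The change of measure below is of the kind used in bandit lower bounds [14].

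**Lemma 5.** *There is a budget $w$ with $m\mu_i\gtrsim b_i\log(1/w_i)$ for all $i$.*

**Proof of Lemma 5:** For each $i$ we look for a distribution $\rho$ that satisfies (7) and

$$\|\rho-Q_i\|_1\ge\frac23,\qquad\sum_j\frac{\rho_j^2}{Q_{ij}}\lesssim\frac1{v_i+\epsilon}.\tag{9}$$

*Case $v_i\ge\epsilon$.* The minimizer $u$ for $Z_i$ has total mass at least $v_i/2$ and entries at most $1/2$. So there is a set $S\subseteq\operatorname{supp}u$ with $v_i/8\le u(S)\le1/2$. Indeed, take the whole support if its mass is at most $1/2$, and otherwise a subset of mass in $[1/4,1/2]$.

Let $\rho=u\mathbb 1_S/u(S)$. Then $\sum_j\sqrt{\epsilon\rho_j}\le\sqrt8Z_i$. By (6), $Q_i(S)\le2/3$ and $\sum_j\rho_j^2/Q_{ij}\le2/u(S)$. This proves (9).

*Case $v_i<\epsilon$.* If some $j$ has $\lambda/4\le Q_{ij}\le1/2$, take $\rho=e_j$. By (6), one of $j=i$ and $j=o$ works, unless $i=o$ and $Q_{oo}>1/2$.

Call $o$ *exceptional* if $v_o<\epsilon$ and $Q_{oo}>1/2$. For every non-exceptional state $i$, let $Q^{(i)}$ be the perturbation at $i$ with the above $\rho$ and $\gamma=3\epsilon$. By (9),

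$$\|Q^{(i)}_i-Q_i\|_1\ge2\epsilon,\qquad\mathrm{KL}(Q^{(i)}_i\|Q_i)\lesssim1/b_i .$$

The chains $Q^{(i)}$ and $Q$ are pairwise at distance at least $2\epsilon$. So the events $E_i=\{\|\hat M-Q^{(i)}\|_\infty<\epsilon\}$ are disjoint, and each is a failure under $Q$. Their probabilities $w_i$ under $Q$ therefore sum to at most $\delta$. Under $Q^{(i)}$, the event $E_i$ has probability at least $1-\delta$. Facts 1 and 2 and Lemma 4 give $w_i>0$ and

$$\log(1/w_i)\lesssim m\mu_i/b_i.\tag{10}$$

If $o$ is not exceptional, we are done.

Suppose $o$ is exceptional. By (6), $M_{oo}>\epsilon>v_o$, so $M_{oo}$ is the largest entry of its row and $1-Q_{oo}\le2\epsilon$. Stationarity gives $2\epsilon\mu_o\ge(1-\mu_o)\lambda/4$, whence $\mu_o\ge1/257$. Inequality (10) at any other state gives $m\gtrsim\epsilon^{-1}\log(1/\delta)$. Since $b_o\le2/\epsilon$, inequality (10) also holds at $o$ with $w_o=\delta$. Halving every $w_i$ now produces the required budget. ■

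### 4.4 The Support Term

We use Assouad's method [10] inside one row. Hard instances that vary a single row also appear in [3].

**Lemma 6.** *For every $i$, we have $m\mu_i\gtrsim a_i$.*

**Proof of Lemma 6:** Assume $Z=Z_i>0$, and let $u$ be its minimizer. We first find a distribution $\rho$ on $\operatorname{supp}u$ such that

$$\sum_j\sqrt{\epsilon\rho_j}\le\sqrt2Z+\sqrt\epsilon,\qquad\frac{\rho_j^2}{u_j+\epsilon\rho_j}\le\frac4{Z^2}\quad(j\in\operatorname{supp}\rho).\tag{11}$$

Let $B=\{j:\sqrt{u_j}\ge\epsilon/Z\}$. There are two cases.

- If $\sum_{j\in B}\sqrt{u_j}\ge Z/2$, take $\rho_j$ proportional to $\sqrt{u_j}$ on $B$. Then $\rho_j\le2\sqrt{u_j}/Z$ and $\epsilon\rho_j\le2u_j$, which gives (11).
- Otherwise, more than $Z^2/(2\epsilon)$ indices satisfy $0<\sqrt{u_j}<\epsilon/Z$. Take $\rho$ uniform on $d=\lceil Z^2/(2\epsilon)\rceil$ of them. The left-hand sides in (11) are at most $\sqrt{\epsilon d}$ and $1/(\epsilon d)$, so (11) holds again.

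Put $\gamma_0=24\epsilon$. For $z\in\{1,2\}^{\operatorname{supp}\rho}$, replace row $i$ of $Q$ by

$$q^z=\Big(1-\gamma_0\sum_jz_j\rho_j\Big)Q_i+\gamma_0\sum_jz_j\rho_je_j .$$

This perturbation has weight at most $48\epsilon$, and its direction is entrywise at most $2\rho$. By (11), it is admissible. It also satisfies $q^z\ge Q_i/2$ and $q^z_j\ge(u_j+\epsilon\rho_j)/2$.

If $z,z'$ differ only at $j$, then $q^z-q^{z'}=\pm\gamma_0\rho_j(e_j-Q_i)$. Consequently

$$\mathrm{KL}(q^z\|q^{z'})\le\gamma_0^2\rho_j^2\Big(\frac1{q_j^{z'}}+2\Big)\le\frac{24\gamma_0^2}{Z^2}\lesssim\frac1{a_i}.$$

Since $j\ne j^*$, we have $Q_{ij}\le2/3$, and so $|q^z_j-q_j^{z'}|\ge\gamma_0\rho_j/3$.

Suppose $m\mu_i\le c_0a_i$ for a sufficiently small universal $c_0$. By Fact 2, Lemma 4 and Pinsker's inequality, the trajectory laws of any such pair are within total variation distance $1/2$. Every estimator $\hat q$ then has mean absolute error at least $\gamma_0\rho_j/12$ in coordinate $j$, on average over the pair. Summing over $j$ gives

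$$\operatorname*{avg}_z\ \mathbb E_z\|\hat q-q^z\|_1\ge\gamma_0/12=2\epsilon.\tag{12}$$

Every $q^z$ is within $4\gamma_0$ of $Q_i$. Let $\hat q=\hat M_i$ if $\|\hat M_i-Q_i\|_1\le4\gamma_0+\epsilon$, and let $\hat q=Q_i$ otherwise. The error of $\hat q$ is less than $\epsilon$ when the learner succeeds, and it is always at most $8\gamma_0+\epsilon=193\epsilon$. Its expected error is thus at most $\epsilon+193\epsilon\delta<2\epsilon$, contradicting (12). ■

Lemmas 5 and 6 give a budget $w$ with $m\mu_i\gtrsim k_i(w_i)$ for every $i$. Hence $m\gtrsim F(\mu)\gtrsim T$ by (5). This completes the proof of Theorem 2. ■

## 5 Lower Bound with Known Dynamics

This section proves Theorem 3. We call the first coordinate of the trajectory the *base path*, and all visit counts refer to it.

For the upper bound, pool the successors of $(i,1)$ and $(i,-1)$. They are i.i.d. from the common row $q$ of these two states. Splitting a minimizer for $Z_i$ between the two labels gives $Z(q,2\epsilon)\le\sqrt2Z_i+1$. Hence $k(q,2\epsilon,w)\le k^\circ(M_i,\epsilon,w)$ for $w\le\delta$, and the proof of Theorem 1 applies.

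For the lower bound, fix a learner for $\mathcal S(M)$ with accuracy $\epsilon/512$ that uses $m$ steps. The law of the base path does not depend on $z$. Given the base path, the labels are independent, and each transition $i\to j$ produces a sign of mean $z_{ij}$.

### 5.1 Extracting a Budget

**Lemma 7.** *There are $w_i>0$ with $\sum_iw_i\le5\delta$ such that, for every $x$,*

$$\Pr\nolimits_x\Big(N_i(4m)\ge\frac{\log(1/w_i)}{2\epsilon^2}\text{ for all }i\Big)\ge1-25\delta .$$

**Proof of Lemma 7:** Let $z_{ij}=\epsilon\zeta_i$, where the $\zeta_i$ are independent uniform signs. A successful estimate determines every $\zeta_i$. Put

$$S=\sum_ie^{-2\epsilon^2N_i(m)}.$$

Given the base path, the $n$ guessing problems are independent. By Fact 3, the conditional probability of solving all of them is at most

$$\prod_i\Big(1-\tfrac14e^{-2\epsilon^2N_i(m)}\Big)\le e^{-S/4}\le1-\tfrac15\min(S,1).$$

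Thus $\mathbb E_x\min(S,1)\le5\delta$ for every $x$. In particular $\Pr_x(S\ge1)\le5\delta$. Note that $S<1$ forces every state to be visited.

Starting from state $1$, define

$$w_i=\mathbb E_1\big[e^{-2\epsilon^2N_i(m)}\mathbb 1\{S<1\}\big].$$

These numbers are positive and sum to at most $5\delta$.

From any initial state, wait until the chain is at state $1$ and record a run of $m$ steps. Then do this once more. The two runs are independent. Except with probability $20\delta$, both waits last at most $m$ steps and both runs have $S<1$.

Let $N_i'$ and $N_i''$ be the counts in the two runs. Independence and Markov's inequality give

$$\Pr\big(\text{both runs have }S<1,\ \ e^{-2\epsilon^2(N_i'+N_i'')}>w_i\big)\le w_i^2/w_i=w_i .$$

A union bound over $i$ finishes the proof. ■

### 5.2 Rows with Large Support

Call a state $i$ *wide* if $Z_i^2\ge\log(1/w_i)$, with $w$ as in Lemma 7.

**Lemma 8.** *From every initial state, with probability at least $1-21\delta$, all wide states satisfy $N_i(m)\ge Z_i^2/\epsilon^2$.*

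**Proof of Lemma 8:** Let $\eta=\epsilon/16$. For a wide state $i$, put $s_i=Z_i^2/\eta^2$. We claim that

$$\sum_j\min\big(M_{ij},\sqrt{M_{ij}/s_i}\big)\ge\eta .$$

This is clear if the entries below $1/s_i$ have total mass above $\eta$. Otherwise Definition 2 shows that the square roots of the remaining entries sum to at least $Z_i$, and the claim follows.

Choose $0\le\Delta_{ij}\le\min(M_{ij},\sqrt{M_{ij}/s_i})$ with $\sum_j\Delta_{ij}=\eta$. Let $z_{ij}=\zeta_{ij}\Delta_{ij}/(2M_{ij})$, where the $\zeta_{ij}$ are independent uniform signs. Set $z_{ij}=0$ if $M_{ij}=0$ or $i$ is not wide.

The $\ell_1$ distance between two versions of row $i$ is $\sum_j\Delta_{ij}\mathbb 1\{\zeta_{ij}\ne\zeta'_{ij}\}$. Round the learner's estimate of row $(i,1)$ to the nearest version, with signs $\hat\zeta_{ij}$. The learner's accuracy is $\eta/32$, so success implies

$$D_i\triangleq\sum_j\frac{\Delta_{ij}}\eta\mathbb 1\{\hat\zeta_{ij}\ne\zeta_{ij}\}<\frac1{16}.$$

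Let $N_{ij}$ count the transitions $i\to j$, and define $W_i=\sum_j(\Delta_{ij}/\eta)z_{ij}^2N_{ij}$. This is a function of the base path alone. Fact 3 and Bernoulli's inequality give

$$\mathbb E[D_i\mid\text{base path}]\ge(1-W_i)/4 .$$

Since $D_i\le1$, the learner fails with conditional probability at least $1/16$ whenever some wide $i$ has $W_i\le1/2$. Therefore

$$\Pr\nolimits_x(W_i>1/2\text{ for all wide }i)\ge1-16\delta.\tag{13}$$

Each successor $j$ of $i$ contributes $\Delta_{ij}^3/(4\eta M_{ij}^2)$ to $W_i$. Along the infinite trajectory these contributions are i.i.d., lie in $[0,1/(4\eta s_i)]$, and have mean at most $1/(4s_i)$. Apply the exponential Markov inequality with parameter $4\eta s_i$. The first $\lfloor s_i/2\rfloor$ contributions sum to more than $1/2$ with probability at most

$$\exp\big(-2\eta s_i+(e-1)\eta s_i/2\big)\le e^{-\eta s_i}\le w_i .$$

Combining this with (13), all wide states have $N_i(m)\ge s_i/2\ge Z_i^2/\epsilon^2$, except with probability $21\delta$. ■

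By Lemmas 7 and 8, from every initial state and with probability at least $1-46\delta$,

$$N_i(4m)\ge\tfrac16k^\circ(M_i,\epsilon,w_i^2)\qquad\text{for all }i.$$

The vector $(w_i^2)$ is a budget, and $6(46\delta)^3\le\delta$. Fact 4 with $L=6$ and $r=3$ gives $T^\circ\le72m$. This completes the proof of Theorem 3. ■

## 6 Evaluating the Sample Complexity

### 6.1 Irreducible Chains

**Proof of (1):** The lower bound follows from Fact 4. For the upper bound we track the expected remaining time, a device used for increasing processes by Aldous [15].

Fix a budget and round its demands up to an integer vector $r_0$. Let $r_t=(r_0-N(t))_+$ be the demand still unmet at time $t$. Let $\psi(x,r)$ be the expected time to meet demand $r$ from $x$. Put $\Psi(r)=\max_x\psi(x,r)$ and $H=t_{\rm hit}+1$.

By first walking to $x$, we see that

$$\Psi(r)-t_{\rm hit}\le\psi(x,r)\le\Psi(r).$$

Also $\psi(X_t,r_t)\le1+\Psi(r_{t+1})$. So $\Psi(r_t)$ is nonincreasing and falls by at most $H$ in one step.

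Call $\lceil\Psi(r_t)/H\rceil$ the *level* at time $t$. It is zero exactly when all demands are met. Suppose the level at time $t$ is $j\ge1$, and let $\sigma$ be the first time it equals $j-1$. Conditionally on the past,

$$\mathbb E[\sigma-t]=\psi(X_t,r_t)-\mathbb E\,\psi(X_\sigma,r_\sigma)\le jH-(j-2)H+t_{\rm hit}\le3H .$$

Hence each block of $\lceil6H\rceil$ steps lowers a positive level with conditional probability at least $1/2$. By a Chernoff bound, $\mathcal O(\Psi(r_0)/H+\log(1/\delta))$ blocks reach level zero with probability at least $1-\delta$. Taking the infimum over budgets proves (1). ■

### 6.2 Reversible Chains

We use the blanket time theorem of Ding, Lee and Peres, which [1] also uses for equal demands.

**Fact 6 ([16, Theorem 1.9]).** For an irreducible reversible chain, let $\tau_{\rm bl}$ be the first $t\ge1$ with $N(t)\ge t\pi/4$. Then $\max_x\mathbb E_x\tau_{\rm bl}\lesssim t_{\rm cov}$.

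**Proof of (2):** First, the last term of (2) has the same order as $F(\pi)$. For one direction, use the budget $w_i=\delta/(2i^2)$. For the other, $F(\pi)\ge a_i/\pi_i$ for every $i$. Moreover, every budget has $w_l\le\delta/i$ for some $l\le i$, so $F(\pi)\ge(b_i/\pi_i)\log(i/\delta)$.

*Upper bound.* Let $\tau_{\rm cov}=\min\{t:N(t)\ge\mathbf 1\}$, let $x^*$ attain $t_{\rm cov}$, and put $s=\lceil2t_{\rm cov}\rceil$. Markov's inequality and the Markov property give $\mathbb E_{x^*}(\tau_{\rm cov}-s)_+\le t_{\rm cov}/2$. Since $\tau_{\rm bl}\ge\tau_{\rm cov}$,

$$\mathbb E_{x^*}\min(\tau_{\rm bl},s)\ge t_{\rm cov}/2 .$$

Run the chain in rounds. Each round walks to $x^*$ and then runs for a fresh blanket time. By Fact 6, a round has conditional expected length $\mathcal O(t_{\rm cov})$.

The demands of a budget attaining $F(\pi)$ are met once the i.i.d. variables $\min(\tau_{\rm bl},s)$ sum to $4F(\pi)$. By Wald's identity, this takes at most $2(4F(\pi)+s)/t_{\rm cov}$ rounds in expectation. So $\bar T\lesssim t_{\rm cov}+F(\pi)$, and (1) gives the upper bound.

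*Lower bound.* Fact 4 and (3) give $T\gtrsim t_{\rm cov}+F(\pi)$. Fix $y$, and let $\theta$ be the spectral radius of $M$ with row and column $y$ deleted. Then

$$\theta^T\le\max_x\Pr\nolimits_x(N_y(T)=0)\le\delta .$$

Since $T\ge\log(1/\delta)$, it follows that $1-\theta\ge\log(1/\delta)/(2T)$. By reversibility the deleted matrix is self-adjoint in $L^2(\pi)$, so $\Pr_\pi(\tau_y>t)\le\theta^t$. Hence $\mathbb E_\pi\tau_y\le2T/\log(1/\delta)$. Finally, $t_{\rm hit}\le2\max_y\mathbb E_\pi\tau_y$ [17, Lemma 10.2], so $T\gtrsim t_{\rm hit}\log(1/\delta)$. ■

**Proof of Corollary 1:** Cauchy–Schwarz gives $Z_i^2\le nv_i$. The Markov property gives $t_{\rm cov}^{(L\mathbf k)}\le Lt_{\rm cov}^{(\mathbf k)}$ for positive integers $L$.

For (a), the budget $w_i=\delta/n$ has $k_i(w_i)\lesssim K$, and (1) applies.

For (b), we have $v_i\ge\beta$. So $k_i(w_i)\ge\beta K$ for every budget, and (1) applies again.

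For (c), the minimizer for $Z_i$ has entries at most $1/d_i$ and mass at least $1/3$. Hence $Z_i^2\asymp d_i$. Also $b_i\asymp\epsilon^{-2}$ and $\pi_i=d_i/(2|E|)$. Substituting these into the evaluation of $F(\pi)$ in the proof of (2) gives the formula. ■

## 7 Conclusion

The budgeted cover time is the local minimax sample complexity of learning at every irreducible Markov chain, and the empirical estimator attains it. The $k$-cover time lower bound of [2] extends to all chains with dense rows. On sparse chains, the $k$-cover time can exceed the true complexity by a factor of order $n/\log n$.

Two questions remain. Theorem 2 allows the hard instances to use transitions that are absent from $M$, and it would be interesting to find the local complexity when the support is prescribed. The constants here are also not optimized, and determining the sharp ones is open.
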